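# Minimax Rates for Online Strategic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online strategic classification, agents move along the edges of a manipulation graph to obtain a positive prediction, and the learner sees only where they end up. We determine the worst-case performance of randomized learners, up to constant factors, in terms of the horizon $T$, the Littlestone dimension $d$ and the maximum degree $\Delta$.

In the realizable setting, Hutton, Melrod and Shao (2026) placed the optimal number of mistakes between $\Omega(\min\{\sqrt{Td},d\Delta\})$ and $O(\min\{\sqrt{Td\log\Delta},d\Delta\log\Delta\})$. We improve both bounds, and the new bounds match for all $d\ge3$. In particular, $\Omega(d\Delta\log\Delta)$ mistakes are unavoidable over long horizons.

In the agnostic setting, the same authors proved regret $O(\sqrt{T\log|\mathcal H|})$ for finite classes. We replace $|\mathcal H|$ by a sequential covering number, which characterizes learnability for all classes and graphs. We show that the minimax regret is $\Theta(\min\{T,\sqrt{Td\log(T\Delta/d)}\})$. The logarithm of the horizon, which is absent from standard online learning, is necessary already for $d=1$ and $\Delta=2$.

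## 1 Introduction

A classifier that allocates loans or jobs changes the data it is applied to, because applicants adjust their features in order to be accepted (Hardt et al., 2016). In the online model of Ahmadi et al. (2023), the possible adjustments form a known *manipulation graph*. The learner faces partial feedback, since an accepted agent may have come from any of several vertices.

The best known guarantees for randomized learners are those of Hutton et al. (2026). In the realizable setting they prove a lower bound of $\Omega(\min\{\sqrt{Td},d\Delta\})$ and an upper bound of $O(\sqrt{Td\log\Delta})$. For long horizons, the best upper bound is the deterministic $O(d\Delta\log\Delta)$ of Cohen et al. (2024). These results leave room for randomization to save a factor of $\log\Delta$ however long the game lasts.

> **What is the optimal mistake bound, and for which horizons can randomization beat $d\Delta\log\Delta$?**

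In the agnostic setting, Hutton et al. obtain regret $O(\sqrt{T\log|\mathcal H|})$ against adaptive adversaries. This is optimal as a function of $|\mathcal H|$, but it says nothing about infinite classes. Without manipulation, every class has optimal regret $\Theta(\sqrt{Td})$ (Ben-David et al., 2009; Alon et al., 2021).

> **Which strategic problems are agnostically learnable, and is the standard rate $\sqrt{Td}$ attainable on graphs of bounded degree?**

For the first question, write $D=d\log\Delta$. We show that for $d\ge3$ the optimal number of mistakes is
$$
\Theta\left(\min\left\{T,\ \sqrt{\frac{TD}{\log(2+T/D)}},\ \Delta D\right\}\right).
$$
Thus randomization beats $d\Delta\log\Delta$ by more than a constant factor exactly when $T=o(d\Delta^2\log^2\Delta)$. To our knowledge, the $\Omega(d\Delta\log\Delta)$ bound is new even for deterministic learners.

For the second question, let $L$ be the Littlestone dimension of the labelings that $\mathcal H$ induces after manipulation. We give a learner with regret $O(\sqrt{TL\log(2T/L)})$ on every graph, and it also retains the bound $O(\sqrt{T\log|\mathcal H|})$. It follows that sublinear regret is possible if and only if $L<\infty$. The standard rate, however, is not attainable. A graph made of four-vertex paths forces regret $\Omega(\sqrt{Td\log(2T/d)})$ with $L=d$.

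### 1.1 Related work

**Online strategic classification.** The closest work is Hutton et al. (2026). We use their hidden-index graph as a building block, along with their shifted loss and their idea of updating on every rejection. The splitting of experts in Algorithm 1 and the star construction in Section 2.2 are due to Cohen et al. (2024). They also identified $L$ as the relevant parameter when original features are visible in advance. Ahmadi et al. (2024) characterize deterministic mistake bounds instance by instance.

**Apple tasting.** In apple tasting, only one of the two predictions produces feedback. Our intermediate realizable rate has the same form as the finite-class rate of Helmbold et al. (2000). For sequences fixed in advance, Raman et al. (2024) bound the agnostic regret between $\Omega(\sqrt{Td})$ and $O(\sqrt{Td\log T})$. Chase and Mehalel (2025) show that deterministic learners can need $\sqrt{Td\log T}$ mistakes. Our agnostic lower bound embeds an apple tasting game, and it applies to randomized learners facing an adaptive adversary.

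**Bandit feedback.** Long (2020) used linear functions over a finite field to prove an $\Omega(dk\log k)$ bound for deterministic $k$-class learning with bandit feedback; see also Geneson (2021). We borrow this class. In that model randomization removes the logarithm (Filmus et al., 2024), whereas here it does not. For $m$-set bandits, Bacchiocchi et al. (2026) show that an adaptive adversary forces an extra logarithm with constant probability.

**Proper online learning.** Randomized proper learners with full information are studied by Hanneke et al. (2021) and Chase and Mehalel (2026). We need a second-order guarantee for such a learner. We derive it by sequential symmetrization (Rakhlin et al., 2015) with a quadratic offset (Rakhlin and Sridharan, 2014).

## 2 Model

### 2.1 Strategic classification

Let $G$ be a graph on the feature space $\mathcal X$, with closed out-neighborhoods $N[x]$, and let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. An agent is a pair $(x,y)\in\mathcal X\times\{\pm1\}$. Facing a classifier $f$, the agent stays at $x$ if $f(x)=+1$ or if $f$ is negative on all of $N[x]$. Otherwise it moves to a positive neighbor, chosen by a tie-breaking rule that is a fixed function of $(x,f)$. An *instance* consists of $G$, $\mathcal H$ and this rule.

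Write $r_f(x)=1$ if $f$ is negative on all of $N[x]$, and $r_f(x)=0$ otherwise. In the first case we say that $f$ *rejects* $x$. The strategic loss is
$$
\ell(f,(x,y))=\mathbf 1\{y=-1\}+y\,r_f(x). \tag{1}
$$
Let $\mathcal R=\{r_h:h\in\mathcal H\}$ and $L=\operatorname{Ldim}(\mathcal R)$. We denote the all-positive classifier by $h^+$. Logarithms are natural unless a base is shown, and all distributions are discrete.

### 2.2 Online learning with strategic agents

We follow the protocol of Hutton et al. (2026). In round $t$ the learner announces a distribution over classifiers, and the adversary, who knows the past, picks $(x_t,y_t)$. The learner draws $f_t$, the agent moves to $z_t$, and the learner observes $(z_t,y_t)$. The regret is
$$
\mathfrak R_T=\sum_{t=1}^T\ell(f_t,(x_t,y_t))-\min_{h\in\mathcal H}\sum_{t=1}^T\ell(h,(x_t,y_t)).
$$
The adversary is *realizable* if the minimum is always zero. A round is a *reveal* if $f_t=h^+$ was played as an exploration step or if $f_t(z_t)=-1$. In a reveal the learner knows that $z_t=x_t$.

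Let $\mathsf R(T,d,\Delta)$ be the supremum of the minimax expected regret over instances with $\operatorname{Ldim}(\mathcal H)\le d$ and out-degree at most $\Delta$. Define $\mathsf M(T,d,\Delta)$ in the same way for realizable adversaries. Our upper bounds hold for directed graphs and any tie-breaking. Our lower bounds use undirected graphs.

**Known results.** A *forecaster* maps finite sequences in $\mathcal X$ to labels. A set of forecasters is an *$m$-cover* of a binary class if, for every function $g$ in the class and all $x_1,\dots,x_m$, some forecaster $e$ in the set has $e(x_1,\dots,x_t)=g(x_t)$ for all $t\le m$. We use four facts.

- **(F1)** The Standard Optimal Algorithm (SOA) makes at most $\operatorname{Ldim}(\mathcal H)$ mistakes on any sequence of examples consistent with some $h\in\mathcal H$ (Littlestone, 1988).
- **(F2)** For $m\ge d\ge1$, a class of Littlestone dimension at most $d$ has an $m$-cover of size at most $(em/d)^d$ (Ben-David et al., 2009).
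- **(F3)** In standard online learning, a class of Littlestone dimension at least $d$ forces expected regret $\Omega(\min\{T,\sqrt{Td}\})$ (Ben-David et al., 2009).
- **(F4)** For $\Delta\ge2$, some deterministic strategic learner makes $O(d\Delta\log\Delta)$ mistakes on every realizable sequence (Cohen et al., 2024).

A strategic learner yields a standard learner for $\mathcal R$, which predicts $r_{f_t}(x_t)$. So (F3) applies to every instance with $L$ in place of $d$.

**Sums and stars.** The *sum* of several instances is their disjoint union, with a hypothesis chosen independently on each part. Its Littlestone dimension is the sum of the dimensions. A class whose positive sets are pairwise disjoint has dimension at most one, because a single positive example identifies the target.

Following Cohen et al. (2024), let $b=\lfloor\log_2\Delta\rfloor$ and take $b$ stars, each with leaves indexed by $\{0,1\}^b$. Hypothesis $\sigma\in\{0,1\}^b$ is positive exactly on leaf $\sigma$ of each star $i$ with $\sigma_i=1$. The positive sets are disjoint, and $\mathcal R$ shatters the centers. The *star instance* is the sum of $d$ copies. It has dimension at most $d$ and degree at most $\Delta$, and its class $\mathcal R$ shatters $db$ vertices.

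## 3 Overview of Results

### 3.1 Realizable setting

**Theorem 1.** *Let $T\ge1$, $d\ge3$, $\Delta\ge2$ and $D=d\log\Delta$. With absolute implied constants,*
$$
\mathsf M(T,d,\Delta)=\Theta\left(\min\left\{T,\ \sqrt{\frac{TD}{\log(2+T/D)}},\ \Delta D\right\}\right).
$$

The upper bound also holds for $d\in\{1,2\}$, where we do not claim that it is tight. Appendix A.3 derives Theorem 1 from the next two theorems.

#### 3.1.1 Upper Bound

**Theorem 2.** *For $\rho\in(0,1)$ and any realizable adversary, the expected number of mistakes of Algorithm 1 is at most*
$$
\rho T+\frac{2d\log((\Delta+1)/\rho)}{\rho\log(1/\rho)}.
$$

The gain over Hutton et al. is the factor $\log(1/\rho)$ in the denominator. When nearly all experts accept a negative agent, a reveal is rare, but it can shrink the total weight by a factor of about $\rho$. False negatives do not enjoy this gain. We make them rarer by rejecting only when two independently sampled experts both reject.

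An *expert* $E$ is a sequence of labeled examples, and $h_E$ is the classifier that SOA holds after reading it. If $E$ is inconsistent with $\mathcal H$, then $h_E$ is arbitrary.

**Algorithm 1 (Pair-Mix).** Start with the empty expert, of weight $1$. In each round:

1. With probability $\rho$, play $h^+$. Otherwise draw $E,E'$ independently in proportion to their weights and play $\max(h_E,h_{E'})$.
2. If the round is a reveal, update each expert $E$ with $\ell(h_E,(x_t,y_t))=1$. Let $w$ be its weight.
   - If $y_t=-1$, append $(x,-1)$ for some $x\in N[x_t]$ with $h_E(x)=+1$, and set the weight to $\rho w$.
   - If $y_t=+1$, replace $E$ by its extensions by $(x,+1)$ for all $x\in N[x_t]$, each of weight $\rho w/|N[x_t]|$.

**Proof (sketch).** Let $\Pi$ be the expected drop in the logarithm of the total weight in a round. For either label, the mistake probability is at most $\rho+2\Pi/(\rho\log(1/\rho))$. An expert consistent with the target keeps the total weight at least $(\rho/(\Delta+1))^d$. Appendix A.1 gives the details.

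#### 3.1.2 Lower Bound

**Theorem 3.** *There is a constant $k_0$ such that the following holds for all primes $k\ge k_0$ and all $n\ge3$. There is an instance $I(k,n)$ of dimension at most $n$ and degree at most $2k$, and an instance $I'(k,n)$ of dimension at most $1$ and degree at most $k^{n+1}$. On each of them, an oblivious realizable adversary forces every learner to make*
$$
\Omega\left(\min\left\{\frac{T}{k\log k},\ nk\log k\right\}\right)
$$
*mistakes in expectation.*

**Construction.** The graph of $I(k,n)$ has one *block* for each $c\in\mathbb F_k^n$. The block has a guard $g_c$ and vertices $p_{c,j},u_{c,j}^1,u_{c,j}^2$ for $j\in\mathbb F_k$. Each $u_{c,j}^s$ is adjacent to $g_c$ and to every $p_{c,j'}$ with $j'\ne j$. For $\theta\in\mathbb F_k^n$, the hypothesis $h_\theta$ is positive exactly on the vertices $p_{c,\langle\theta,c\rangle}$.

To bound the dimension, predict positive only when the earlier positive examples force it. Each mistake then adds an independent linear constraint on $\theta$, so there are at most $n$ mistakes.

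For a classifier $f$ and a block $c$, let $P=\{j:f(p_{c,j})=+1\}$. If $|P|\ge2$, let $Q=\{a_1,a_2\}$ consist of its two smallest elements in a fixed order. An agent leaving $u_{c,j}^s$ moves to $p_{c,a_s}$, unless $a_s=j$, in which case it uses the other element of $Q$. For uniform $s$, the index of its destination is therefore uniform on $Q\setminus\{j\}$. All other ties are broken in a fixed arbitrary way.

To obtain $I'(k,n)$, replace each $p_{c,j}$ by $k^n$ copies with the same neighbors, and let $h_\theta$ use only the copies indexed by $\theta$. The positive sets are now disjoint. Let $P$ be the set of indices that have a positive copy. An agent selects an index as before and moves to its first positive copy.

**Adversary.** Let $\varepsilon=1/(k\log k)$, and draw $\theta$ uniformly once. In each round, draw $c$ and $s$ uniformly, put $j=\langle\theta,c\rangle$, and present

- $(g_c,-1)$ with probability $1/2$;
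- $(u_{c,j}^s,-1)$ with probability $\varepsilon/2$;
- $(u_{c,j'}^s,+1)$, with $j'$ uniform on $\mathbb F_k\setminus\{j\}$, with probability $(1-\varepsilon)/2$.

The hypothesis $h_\theta$ has zero loss on all of these agents.

**Proof (sketch).** The learner has three options in a block. It can accept the guard or label nothing positive, which costs $\Omega(1)$ and yields $O(1/k)$ information. It can guess one index, which costs about $1/k$ and yields $O(1/k^2)$. It can guess several indices, which costs about $\varepsilon$ and yields $O(\varepsilon/k)$. In every case a mistake buys $O(1/k)$ information, while identifying $\theta$ requires $\Omega(n\log k)$. These estimates need $\langle\theta,c\rangle$ to remain nearly uniform given the past, which follows from pairwise independence. The full proof is in Appendix A.2.

**Remark on tie-breaking.** Our rule consults $f$ on the whole block. The proof for $I(k,n)$ also covers uniformly random tie-breaking, by taking $Q=P$. So the $\Omega(d\Delta\log\Delta)$ bound holds under that convention too. We do not know whether it holds when all agents share one preference order, as they do in the construction of Hutton et al.

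### 3.2 Agnostic setting

**Theorem 4.** *For all $T\ge d\ge1$ and $\Delta\ge2$, with absolute implied constants,*
$$
\mathsf R(T,d,\Delta)=\Theta\left(\min\left\{T,\ \sqrt{Td\log(T\Delta/d)}\right\}\right).
$$

Appendix B.3 derives this from Theorems 5 and 7.

#### 3.2.1 Upper Bound

Let $C(m)$ be the least size of an $m$-cover of $\mathcal R$. It is nondecreasing in $m$, and
$$
\log C(m)\le\min\left\{\log|\mathcal H|,\ \ L\log\frac{em}{L},\ \ d\log\frac{em(\Delta+1)}{d}\right\}. \tag{2}
$$
The first bound is immediate. The second, for $m\ge L\ge1$, is (F2). For the third, with $m\ge d\ge1$, list each $N[x_t]$ as $\Delta+1$ points, with repetitions if needed. Then feed these lists to an $m(\Delta+1)$-cover of $\mathcal H$.

**Theorem 5.** *For every instance and every $T$, there is a learner such that, against every adaptive adversary,*
$$
\mathbb E[\mathfrak R_T]\le 11\sqrt{T\,(1+\log C(2T))}.
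$$

By (2), this contains the agnostic upper bound of Hutton et al., up to the constant. Together with (F3), it also gives the following.

**Corollary 6.** *An instance admits sublinear regret if and only if $L<\infty$. If $1\le L\le T$, its minimax regret is $\Omega(\sqrt{TL})$ and $O(\sqrt{TL\log(2T/L)})$.*

**Our approach.** Running Hedge on a cover of $\mathcal R$ fails for two reasons. The forecasters need the original features, which are often hidden. Also, their predictions need not be of the form $r_f$ for any classifier $f$. We therefore use the cover only in the analysis.

Let $B=1+\log C(2T)$. Lemma 10 provides a rule $\mathcal A$ that reads pairs $(x_t,c_t)\in\mathcal X\times[-1,1]$ and, before each pair, outputs a distribution $p_t$ on $\mathcal H$. With $q_t=\mathbb E_{h\sim p_t}[r_h(x_t)]$, it guarantees
$$
\sum_{t=1}^T(c_t-c_t^2)\,q_t\le\sum_{t=1}^T(c_t+c_t^2)\,r_h(x_t)+B\qquad\text{for all }h\in\mathcal H. \tag{3}
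$$
The rule comes from a minimax argument, and we make no claim about its running time.

**Algorithm 2 (Offset-Mix).** Let $\eta=\sqrt{2B/(15T)}$ and $\rho=10\eta$. In each round:

1. Get $p_t$ from $\mathcal A$. Play $h^+$ with probability $\rho$, and otherwise play a draw from $p_t$.
2. If the round is a reveal, compute $a_t=\rho+(1-\rho)q_t$ and $\lambda_t=\eta y_t/a_t$. Send $(x_t,c_t)$ to $\mathcal A$, where $c_t=\lambda_t-3\lambda_t^2$.
3. Otherwise send an arbitrary vertex with $c_t=0$.

**Proof (sketch).** The learner's quadratic term in (3) costs $O(\eta^2q_t/a_t)=O(\eta^2)$ per round in expectation. The comparator's quadratic term can be much larger, but the correction $-3\lambda_t^2$ absorbs it. This bias plays the role of implicit exploration (Neu, 2015; Hutton et al., 2026). An exponential moment bound over the cover then controls all comparators at once. See Appendix B.1.

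#### 3.2.2 Lower Bound

**Theorem 7.** *For every $d\ge1$ there is an instance with $\Delta=2$ and $\operatorname{Ldim}(\mathcal H)=L=d$ on which, for every $T\ge d$, an adaptive adversary forces every learner to have expected regret $\Omega(\sqrt{Td\log(2T/d)})$. This holds under any tie-breaking rule.*

**Construction.** For $d=1$, take disjoint paths $g_i-b_i-v_i-p_i$ for $i=1,2,\dots$. The hypothesis $h_0$ is positive exactly on the vertices $v_i$ and $p_i$ of all paths. For $i\ge1$, the hypothesis $h_i$ differs from $h_0$ only at $v_i$. Then $r_{h_i}$ differs from $r_{h_0}$ only at $b_i$, so both dimensions equal one.

For $\xi\in\{\pm1\}$, let $\mu_{i,\xi}$ be the uniform distribution on the four agents
$$
(g_i,-1),\qquad(b_i,-\xi),\qquad(v_i,\xi),\qquad(p_i,+1).
$$
Under this distribution, $h_i$ beats $h_0$ by $\xi/4$ in expectation. Call $f$ *blind* on path $i$ if $f(g_i)=f(b_i)=-1$ and $f(v_i)=+1$. A blind classifier sees the agents from $b_i$ and $v_i$ at the same vertex, so it learns nothing about $\xi$.

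**Adversary.** Let $m=\lceil\sqrt{T/\log T}\rceil$. The adversary keeps a path index $i$ and a score $S$, initially $1$ and $0$. While $S<m\log m$ and at least $m$ rounds remain, it runs the following *epoch*.

1. Draw a fresh sign $\xi$ with mean $-e^{-S/m}/8$.
2. Present independent agents from $\mu_{i,\xi}$. Stop after the first round in which the classifier is not blind on path $i$, or after $m$ rounds, whichever comes first. Let $U$ be the number of rounds used.
3. Add $\xi U$ to $S$. If $S$ is now negative, increase $i$ by one and reset $S$ to $0$.

After the last epoch, it presents $(g_1,-1)$, on which every hypothesis is correct.

**Proof (sketch).** Each look at the sign costs the learner about $e^{-S/m}$ in expectation. Looking rarely makes the score take long steps, which raises the convex potential $e^{S/m}$. For any waiting time, these two effects add up to $\Omega(1/m)$ per round. The potential never exceeds $em$. So either the looks cost $\Omega(T/m)$ in total, or the score reaches $m\log m$ and $h_i$ is far ahead. Both quantities have order $\sqrt{T\log T}$. Appendix B.2 gives the full proof.

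This adversary reacts to the learner's past classifiers. Whether the factor $\sqrt{\log(2T/d)}$ is needed against oblivious adversaries remains open.

## References

- S. Ahmadi, A. Blum, K. Yang. Fundamental bounds on online strategic classification. *EC*, 2023.
- S. Ahmadi, K. Yang, H. Zhang. Strategic Littlestone dimension: improved bounds on online strategic classification. arXiv:2407.11619, 2024.
- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.
- F. Bacchiocchi, T. Cesari, R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- I. Ben Yaacov. Model theoretic stability and definability of types, after A. Grothendieck. *Bull. Symbolic Logic*, 2014.
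- Z. Chase, I. Mehalel. Deterministic apple tasting. *COLT*, 2025.
- Z. Chase, I. Mehalel. Optimal randomized proper online learning. arXiv:2609.21445, 2026.
- L. Cohen, Y. Mansour, S. Moran, H. Shao. Learnability gaps of strategic classification. *COLT*, 2024.
- K. Fan. Minimax theorems. *PNAS*, 1953.
- Y. Filmus, S. Hanneke, I. Mehalel, S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. *NeurIPS*, 2024.
- J. Geneson. A note on the price of bandit feedback for mistake-bounded online learning. *Theoret. Comput. Sci.*, 2021.
- A. Grothendieck. Critères de compacité dans les espaces fonctionnels généraux. *Amer. J. Math.*, 1952.
- S. Hanneke, R. Livni, S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.
- M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. *ITCS*, 2016.
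- D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Inform. and Comput.*, 2000.
- C. Hutton, A. Melrod, H. Shao. On randomized algorithms in online strategic classification. arXiv:2602.06257, 2026.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- P. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. *Theoret. Comput. Sci.*, 2020.
- G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- A. Rakhlin, K. Sridharan. Online non-parametric regression. *COLT*, 2014.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.
- V. Raman, U. Subedi, A. Raman, A. Tewari. Apple tasting: combinatorial dimensions and minimax rates. *COLT*, 2024.

## Appendix A. Proofs of Section 3.1

### A.1 Proof of Theorem 2

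Let $W_t$ be the total weight before round $t$, and let $h^*$ realize the sequence of agents. An update of an expert consistent with $h^*$ produces at least one expert consistent with $h^*$. Indeed, if $y_t=-1$ then $h^*$ is negative on $N[x_t]$, and if $y_t=+1$ then it is positive somewhere on $N[x_t]$. Every appended example is a mistake of SOA, so by (F1) a consistent expert has length at most $d$. Hence, on every run,
$$
\log(W_1/W_{T+1})\le d\log((\Delta+1)/\rho). \tag{4}
$$

Condition on the past and on $(x_t,y_t)$. Let $r$ be the fraction of the weight on experts that reject $x_t$. A reveal has probability $a=\rho+(1-\rho)r^2$. Let $\delta$ be the mistake probability, and let $\Pi$ be the conditional expectation of $\log(W_t/W_{t+1})$. We claim that
$$
\delta\le\rho+\frac{2\Pi}{\rho\log(1/\rho)}. \tag{5}
$$

**Case $y_t=+1$.** Here $\delta=(1-\rho)r^2$, and a reveal multiplies the total weight by $1-(1-\rho)r$. Since $a\ge r^2$, we get $\Pi\ge(1-\rho)r^3=r\delta$. If $r\le\sqrt\rho$, then $\delta\le\rho$. Otherwise $\delta\le\Pi/\sqrt\rho$, and (5) follows from $\rho\log(1/\rho)\le\sqrt\rho$.

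**Case $y_t=-1$.** Here $\delta=\rho+1-a$. A reveal multiplies the total weight by $\rho+(1-\rho)r$, which is at most $\sqrt a$ by Jensen's inequality. The function $a\log(1/a)$ is concave on $[\rho,1]$ and vanishes at $1$. Therefore
$$
\Pi\ge\tfrac12\,a\log(1/a)\ge\tfrac12(1-a)\,\rho\log(1/\rho),
$$
which gives (5).

Summing (5) over the rounds and applying (4) proves the theorem. ∎

### A.2 Proof of Theorem 3

The proof is the same for $I(k,n)$ and $I'(k,n)$. Take $k_0\ge6$ large enough that, for $k\ge k_0$ and $n\ge3$, the number $K=\varepsilon^2k^n$ satisfies
$$
\log K\ge\tfrac n6\log k\ge4,\qquad\text{and also}\qquad (k-1)^{-2}\le\varepsilon\le 1/k .
$$

**Step 1: one round.** Fix a classifier $f$ and a block $c$. Suppose that $\langle\theta,c\rangle=j$. Let $\mu_j$ be the law of the observation $(z,y)$, and let $\delta(j)$ be the mistake probability. Put $\bar\mu=\frac1k\sum_j\mu_j$ and $\kappa(j)=\mathrm{KL}(\mu_j\|\bar\mu)$. We assign to $(f,c)$ a price $\pi$ and a probability vector $\phi$ on $\mathbb F_k$.

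- *Type 0:* $f$ is positive at $g_c$ or at some $u_{c,j'}^s$, or $P=\emptyset$. Let $\pi=1$, and let $\phi$ be uniform on $\mathbb F_k$.
- *Type 1:* not type 0, and $P=\{a\}$. Let $\pi=1/k$, and let $\phi$ be the point mass at $a$.
- *Type 2:* not type 0, and $|P|\ge2$. Let $\pi=\varepsilon$, and let $\phi$ be uniform on $Q$.

**Lemma 8.** *For every $j$, we have $\delta(j)\ge\frac\pi4(1-\phi(j))$ and $\kappa(j)\le2\pi\left(\frac1k+\phi(j)\right)$.*

*Proof.* In type 0, the classifier accepts the guard or rejects every positive agent, so $\delta(j)\ge1/4$. In type 1 with $j\ne a$, it rejects the positive agents of index $a$, so $\delta(j)\ge\frac{1-\varepsilon}{2(k-1)}\ge\frac1{4k}$. In type 2, it accepts the negative agents at $u_{c,j}^s$, so $\delta(j)\ge\varepsilon/2$. This proves the first bound.

For the second, note that averaging over $j$ makes the index of a non-guard agent uniform on $\mathbb F_k$, for either label. The observation is computed from the agent and $f$. By data processing, in every type,
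$$
\kappa(j)\le\frac\varepsilon2\log k+\frac12\log\frac k{k-1}\le\frac2k .
$$
This handles type 0, and type 1 with $j=a$.

In types 1 and 2, the observation shows which of the three kinds of agent was drawn. Hence $\kappa(j)\le\frac12(\varepsilon\kappa^-+\kappa^+)$, where $\kappa^\pm$ is the divergence conditional on a non-guard agent with label $\pm1$. We will use
$$
\mathrm{KL}(\mathrm{Ber}(\alpha)\|\mathrm{Ber}(\beta))\le\frac{(\alpha-\beta)^2}{\beta(1-\beta)}.
$$

Consider type 1 with $j\ne a$. Given the label, the likelihood ratio depends only on whether the agent is rejected. Rejection has probability $1/k$ under $\bar\mu$. Under $\mu_j$ it has probability $0$ for a negative agent and $1/(k-1)$ for a positive one. Thus $\kappa^-\le1/(k-1)$ and $\kappa^+\le(k-1)^{-3}$. This gives $\kappa(j)\le\varepsilon/(k-1)\le2\pi/k$.

Consider type 2, and write $q=|Q|\ge2$. By symmetry, the destination is uniform on $Q$ under $\bar\mu$, for either label. The same is true under $\mu_j$ if $j\notin Q$, and then $\kappa(j)=0$. Now let $j\in Q$. A negative agent moves uniformly to $Q\setminus\{j\}$, so $\kappa^-=\log\frac q{q-1}\le\frac1{q-1}$. A positive agent moves to $j$ with probability
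$$
\frac1{k-1}\left(\frac{k-q}{q}+1\right)=\frac1q+\frac1{q(k-1)},
$$
and its other destinations are equally likely. Thus $\kappa^+\le\frac1{(q-1)(k-1)^2}$, and $\kappa(j)\le\frac{\varepsilon}{q-1}\le2\pi\phi(j)$. ∎

**Step 2: averaging over blocks.**

**Lemma 9.** *Fix $f$, and let $\pi_c,\phi_c$ be its price and vector in block $c$. For every $\nu:\mathbb F_k^n\to[0,\infty)$ and uniform $c$,*
$$
\sum_\theta\nu(\theta)\,\mathbb E_c\left[\pi_c\left(\phi_c(\langle\theta,c\rangle)-\tfrac1k\right)\right]\le\frac{\|\nu\|_2}{k}.
$$

*Proof.* Let $\nu_c(j)=\sum_{\theta:\langle\theta,c\rangle=j}\nu(\theta)$ and $\zeta_c(j)=\nu_c(j)-\|\nu\|_1/k$. The left side equals $\mathbb E_c[\pi_c\sum_j\phi_c(j)\zeta_c(j)]$. Blocks of type 0 contribute nothing, because $\zeta_c$ sums to zero. In the other blocks, $\pi_c\le1/k$ and $\|\phi_c\|_2\le1$. So the left side is at most $\mathbb E_c\|\zeta_c\|_2/k$.

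Distinct $\theta,\theta'$ have $\langle\theta,c\rangle=\langle\theta',c\rangle$ with probability $1/k$. Therefore
$$
\mathbb E_c\|\zeta_c\|_2^2=\mathbb E_c\|\nu_c\|_2^2-\|\nu\|_1^2/k\le\|\nu\|_2^2 ,
$$
and Jensen's inequality finishes the proof. ∎

**Step 3: change of measure.** It suffices to prove a lower bound of $\varepsilon T/16$ when $\varepsilon T\le\frac1{16}k\log K$. For longer horizons, we count only the mistakes in the longest prefix satisfying this condition.

Let $\mathbb P_0$ be the law of the transcript when $c_t$ is uniform and the observation is drawn from the distribution $\bar\mu$ of $(f_t,c_t)$. Extend the learner arbitrarily to transcripts on which it is undefined. Let $Z_t(\theta)$ be the likelihood ratio of the first $t$ rounds under target $\theta$ with respect to $\mathbb P_0$. The learner's own choices cancel, so $Z_t(\theta)$ is the product of the ratios $\mu_j/\bar\mu$ at the observations.

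Let $\tau(\theta)$ be the first $t\le T$ with $Z_t(\theta)>K$, or $T$ if there is none. In the real game, with $\theta$ uniform, write $\pi_t,\phi_t,\kappa_t$ for the quantities of $(f_t,c_t)$, and let $j_t=\langle\theta,c_t\rangle$. Define
$$
\Lambda=\mathbb E\sum_{t\le\tau}\pi_t,\qquad \Gamma=\mathbb E\sum_{t\le\tau}\pi_t\phi_t(j_t).
$$

Put $\nu_t(\theta)=k^{-n}Z_{t-1}(\theta)\mathbf 1\{t\le\tau(\theta)\}$. This function is determined by the first $t-1$ rounds. Its values are at most $Kk^{-n}=\varepsilon^2$, and $\mathbb E_0\|\nu_t\|_1\le1$. Hence $\mathbb E_0\|\nu_t\|_2\le\varepsilon$. The block $c_t$ is independent of $\theta$, $f_t$ and the past. Changing measure in each summand and applying Lemma 9, we obtain
$$
\Gamma-\frac\Lambda k\le\sum_{t=1}^T\frac{\mathbb E_0\|\nu_t\|_2}{k}\le\frac{\varepsilon T}{k}. \tag{6}
$$
The conditional mean of $\log(Z_t/Z_{t-1})$ is $\kappa_t(j_t)$. So Lemma 8 and (6) give
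$$
\mathbb E\log Z_\tau\le2\left(\frac\Lambda k+\Gamma\right)\le\frac{4\Lambda+2\varepsilon T}{k}. \tag{7}
$$

We claim that $\Lambda\ge\varepsilon T/2$. If $\Pr[\tau=T]\ge1/2$, this holds because every price is at least $\varepsilon$. Otherwise $\Pr[Z_\tau>K]\ge1/2$. We have $\log Z\ge\mathbf 1\{Z>K\}\log K-1/Z$ for all $Z>0$, and $\mathbb E[1/Z_\tau]\le1$ by change of measure. Thus
$$
\mathbb E\log Z_\tau\ge\tfrac12\log K-1\ge\tfrac14\log K\ge4\varepsilon T/k,
$$
and the claim follows from (7).

Now (6) yields $\Gamma\le3\Lambda/k\le\Lambda/2$. By Lemma 8, the expected number of mistakes is at least $(\Lambda-\Gamma)/4\ge\varepsilon T/16$. ∎

### A.3 Proof of Theorem 1

Write $\omega=T/D$. The claimed rate is $D\min\{\omega,\sqrt{\omega/\log(2+\omega)},\Delta\}$.

**Upper bound.** The first term is the trivial bound $T$, and the third is (F4). The first is within a constant factor of the minimum when $\omega\le3$, and so is the third when $\omega\ge\Delta^3$. For $3<\omega<\Delta^3$, take $\rho=(\omega\log\omega)^{-1/2}$. Then $\log(1/\rho)\ge\frac12\log\omega$ and $d\log((\Delta+1)/\rho)=O(D)$. Theorem 2 gives $O(D\sqrt{\omega/\log\omega})$ mistakes. The learner uses whichever of the three guarantees is best.

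**Lower bound.** Presenting the shattered vertices of the star instance with independent uniform labels forces $\Omega(\min\{T,D\})$ mistakes. This suffices if $\omega$ or $\Delta$ is below any fixed constant.

Otherwise, Bertrand's postulate gives a prime $k\ge k_0$ with $X/2\le k\le X$, where $X=\min\{\Delta/2,\sqrt{\omega/\log\omega}\}$. Then $k^2\log k\le\omega$, so $T/(k\log k)\ge kD$. It remains to force $\Omega(kD)$ mistakes.

If $k^4>\Delta$, apply Theorem 3 to $I(k,d)$ and note that $dk\log k\ge kD/4$.

If $k^4\le\Delta$, let $n=\lfloor\log_k\Delta\rfloor-1$. Then $n\ge3$, $k^{n+1}\le\Delta$ and $n\log k\ge\frac12\log\Delta$. Take the sum of $d$ copies of $I'(k,n)$, and run independent adversaries on them in turn, for $\lfloor T/d\rfloor$ rounds each. Fill any remaining rounds with negative guards. Conditional on the earlier copies, Theorem 3 forces $\Omega(k\log\Delta)$ mistakes in each copy. ∎

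## Appendix B. Proofs of Section 3.2

### B.1 Proof of Theorem 5

If $L=\infty$, then $C(2T)\ge2^{2T}$, because distinct branches of a shattered tree need distinct forecasters. The claimed bound then exceeds $T$. It also exceeds $T$ if $\rho=10\eta>1$. So assume that $L<\infty$ and $\rho\le1$.

**Lemma 10.** *There is a deterministic rule $\mathcal A$, with finitely supported outputs, that satisfies (3) on every sequence in $(\mathcal X\times[-1,1])^T$.*

*Proof.* **Step 1: compactness.** Let $\mathcal K$ be the closure of the convex hull of $\mathcal R$ in the supremum norm. We claim that $\mathcal K$ is compact under pointwise convergence. This is clear for finite $\mathcal R$.

In general we use Grothendieck's criterion (1952); see Ben Yaacov (2014) for its connection with thresholds. It states that a bounded subset of $\ell_\infty(\mathcal X)$ is relatively weakly compact if
$$
\lim_i\lim_j r_i(x_j)=\lim_j\lim_i r_i(x_j)
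$$
for all sequences $(r_i)$ in the set and $(x_j)$ in $\mathcal X$ for which both sides exist. Suppose this failed for $\mathcal R$. After passing to subsequences, $r_i(x_j)$ would take one value for $i\le j$ and the other for $i>j$. Binary search on these thresholds would give $L=\infty$.

So $\mathcal R$ is relatively weakly compact. By Krein's theorem, the closed convex hull of such a set in a Banach space is weakly compact. Point evaluations are weakly continuous, which proves the claim.

**Step 2: the game.** Write $s_t=(x_t,c_t)$, and define bounded functions by
$$
V_T(s_{1:T})=-\min_{h}\sum_t(c_t+c_t^2)r_h(x_t),
$$
$$
V_{t-1}(s_{1:t-1})=\min_{q\in\mathcal K}\ \sup_{s=(x,c)}\left[(c-c^2)q(x)+V_t(s_{1:t-1},s)\right].
$$
The minimum over $\mathcal K$ exists by compactness and lower semicontinuity. In round $t$, the rule $\mathcal A$ takes a minimizer $q$. It outputs a finite mixture of hypotheses whose rejection probabilities are uniformly within $1/(2T)$ of $q$. Since $|c-c^2|\le2$, telescoping gives (3) with $V_0+1$ in place of $B$. It remains to show that $V_0\le\log C(2T)$.

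Replace the supremum over $s$ by one over finitely supported distributions $\mu$. The payoff is affine in $\mu$, and it is affine and continuous in $q$ on the compact convex set $\mathcal K$. The minimax theorem of Fan (1953) therefore lets us exchange the minimum and the supremum. Given $\gamma>0$, choose for each history a distribution $\mu_t$ that is within $\gamma/T$ of the resulting supremum. Drawing $s_t\sim\mu_t$ in turn, we obtain
$$
V_0\le\gamma+\mathbb E\left[\sum_t\min_{q\in\mathcal K}\mathbb E_{\mu_t}\big[(c-c^2)q(x)\big]+V_T(s_{1:T})\right]. \tag{8}
$$

**Step 3: symmetrization.** Generate this process by drawing $s_t^0,s_t^1$ independently from $\mu_t$, and then a fair bit $\sigma_t$. Set $s_t=s_t^{\sigma_t}$ and $s_t'=s_t^{1-\sigma_t}$. Given $s_{1:T}$, the pair $s_t'=(x_t',c_t')$ has law $\mu_t$. In (8), substitute $q=r_h$ for a hypothesis $h$ attaining $V_T(s_{1:T})$. This gives
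$$
V_0\le\gamma+\mathbb E\max_h\sum_t\left[(c_t'-c_t'^2)r_h(x_t')-(c_t+c_t^2)r_h(x_t)\right].
$$

Feed $x_1^0,x_1^1,\dots,x_T^0,x_T^1$ to a minimum $2T$-cover of $\mathcal R$. For a forecaster $e$ with outputs $b_t^0,b_t^1\in\{0,1\}$, put $\alpha_t=c_t^0b_t^0$, $\beta_t=c_t^1b_t^1$ and
$$
Y_t(e)=(-1)^{\sigma_t}(\beta_t-\alpha_t)-\alpha_t^2-\beta_t^2 .
$$
The maximum over $h$ above is at most $\max_e\sum_tY_t(e)$. Conditional on everything drawn before $\sigma_t$, the mean of $\exp Y_t(e)$ is
$$
\cosh(\beta_t-\alpha_t)\exp(-\alpha_t^2-\beta_t^2)\le\exp\left(\tfrac12(\beta_t-\alpha_t)^2-\alpha_t^2-\beta_t^2\right)\le1.
$$
Hence $\mathbb E\max_e\sum_tY_t(e)\le\log\sum_e\mathbb E\exp\sum_tY_t(e)\le\log C(2T)$. Letting $\gamma\to0$ proves the lemma. ∎

We now turn to Algorithm 2. Let $\mathcal G_t$ be generated by the past and $(x_t,y_t)$. For the analysis, define $q_t,a_t,\lambda_t$ from the true agent in every round. Rounds with $c_t=0$ contribute nothing to (3), so (3) holds with the true vertices $x_t$.

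**Lemma 11.** *In every round,*
$$
\mathbb E[(c_t-c_t^2)q_t\mid\mathcal G_t]\ge\eta y_tq_t-5\eta^2,\qquad \mathbb E[\exp(c_t+c_t^2-\eta y_t)\mid\mathcal G_t]\le1 .
$$

*Proof.* Given $\mathcal G_t$, a reveal has probability $a_t\ge\max\{\rho,q_t\}$. In particular $|\lambda_t|\le1/10$. On a reveal we thus have $c_t^2\le2\lambda_t^2$, and so
$$
c_t-c_t^2\ge\lambda_t-5\lambda_t^2,\qquad c_t+c_t^2\le\lambda_t-\lambda_t^2\le\log(1+\lambda_t).
$$
The first expectation is therefore at least $\eta y_tq_t-5\eta^2q_t/a_t$. For the second,
$$
\mathbb E[\exp(c_t+c_t^2)\mid\mathcal G_t]\le1+a_t\lambda_t=1+\eta y_t\le\exp(\eta y_t).\qquad∎
$$

**Completing the proof.** Feed $x_1,\dots,x_T$ to a minimum $T$-cover of $\mathcal R$. The output $b_t\in\{0,1\}$ of each forecaster is $\mathcal G_t$-measurable. By Lemma 11, $\exp\sum_t(c_t+c_t^2-\eta y_t)b_t$ has mean at most one. As at the end of Step 3, it follows that
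$$
\mathbb E\max_h\sum_t(c_t+c_t^2-\eta y_t)r_h(x_t)\le\log C(T)\le B. \tag{9}
$$
Let $h^*$ be a best hypothesis in hindsight. Applying Lemma 11, (3) and (9) in that order,
$$
\eta\,\mathbb E\sum_ty_tq_t\le5\eta^2T+B+\mathbb E\sum_t(c_t+c_t^2)r_{h^*}(x_t)\le5\eta^2T+2B+\eta\,\mathbb E\sum_ty_tr_{h^*}(x_t).
$$
Finally, $\mathbb E[y_tr_{f_t}(x_t)\mid\mathcal G_t]=(1-\rho)y_tq_t\le y_tq_t+\rho$. By (1),
$$
\mathbb E[\mathfrak R_T]\le15\eta T+\frac{2B}{\eta}=2\sqrt{30TB}\le11\sqrt{TB}.\qquad∎
$$

### B.2 Proof of Theorem 7

We first take $d=1$ and $T$ large.

**Lemma 12.** *Let the agent be drawn from $\mu_{i,\xi}$. If $f$ is blind on path $i$, then it has the same loss as $h_0$, and the law of $(z,y)$ does not depend on $\xi$. Otherwise, the expected loss of $f$ minus that of $h_0$ is at least $-\xi/4$.*

*Proof.* Like $h_0$, a blind classifier rejects $g_i$ and accepts the other three vertices. The agent at $b_i$ moves to its only positive neighbor $v_i$, and the agent at $v_i$ stays. For either sign, these two agents produce the observations $(v_i,+1)$ and $(v_i,-1)$, each with probability $1/4$. The other two agents do not depend on $\xi$.

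For a general $f$, equation (1) shows that four times the expected difference in loss is
$$
\big(1-r_f(g_i)\big)-\xi r_f(b_i)+\big(r_f(p_i)+\xi r_f(v_i)\big).
$$
The last bracket is nonnegative, because $N[p_i]\subseteq N[v_i]$. If $f$ is positive at $g_i$ or $b_i$, the first two terms sum to $1\ge-\xi$. Any other classifier that is not blind is negative on $g_i,b_i,v_i$, and then the first two terms sum to $-\xi$. ∎

For an epoch, let $A$ be the indicator that its last classifier is not blind. Let $\Phi$ and $\Phi'$ be the values of $e^{S/m}$ before and after the epoch.

**Lemma 13.** *Conditional on the history before an epoch,*
$$
\mathbb E\left[\Phi'-\Phi-\xi A-\frac U{3m}\right]\ge0 .
$$

*Proof.* Every classifier in the epoch except possibly the last is blind. By Lemma 12 and induction on the rounds, the law of the epoch's sequence of classifiers, including the last one, does not depend on $\xi$. Hence $(U,A)$ is independent of $\xi$.

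Condition on $(U,A)$ and put $s=U/m\in(0,1]$. A reset can only increase the score, so $\Phi'\ge\Phi e^{\xi s}$. We have $\mathbb E\xi=-1/(8\Phi)$ and $\sinh s\le4s/3$. Therefore
$$
\mathbb E[\Phi'-\Phi-\xi A\mid U,A]\ge\Phi(\cosh s-1)-\frac{\sinh s}{8}+\frac A{8\Phi}\ge\frac{\Phi s^2}{2}+\frac{A}{8\Phi}-\frac s6 .
$$
If $A=1$, the first two terms on the right sum to at least $s/2$, by the AM–GM inequality. If $A=0$, then $s=1$, and the same bound follows from $\Phi\ge1$. In both cases the right side is at least $s/3$. ∎

**Completing the proof.** Let $\tau$ be the total length of the epochs, and let $J$ be the sum of $\xi A$ over them. Let $i^*$ and $S^*$ be the final index and score. There are at most $T$ epochs, and $0\le S^*\le m\log m+m$, so the final potential is at most $em$. Summing Lemma 13 over the epochs gives
$$
-\mathbb EJ\ge\frac{\mathbb E\tau}{3m}-em. \tag{10}
$$
Given the past and the current sign, the agent is independent of $f_t$. By Lemma 12, the learner's expected total loss minus that of $h_0$ is therefore at least $-\mathbb EJ/4$.

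Next we compare $h_0$ with $h_{i^*}$. For $t\le\tau$, let $i_t$ and $\xi_t$ be the current index and sign. The total loss of $h_0$ minus that of $h_{i^*}$ is
$$
\sum_{t\le\tau:\ i_t=i^*}\xi_t\mathbf 1\{x_t=b_{i_t}\}=\frac{S^*}{4}+\sum_{t\le\tau:\ i_t=i^*}X_t,\qquad X_t=\xi_t\left(\mathbf 1\{x_t=b_{i_t}\}-\tfrac14\right).
$$
Set $X_t=0$ for $t>\tau$. The $X_t$ are martingale differences with variance at most $3/16$. By Doob's $L^2$ inequality, $\mathbb E\max_t|X_1+\dots+X_t|\le\sqrt T$. The rounds with $i_t=i^*$ form an interval, so the last sum has expectation at least $-2\sqrt T$. Combining this with (10),
$$
4\,\mathbb E[\mathfrak R_T]\ge\mathbb E\left[S^*+\frac\tau{3m}\right]-em-8\sqrt T .
$$
On every run, $S^*\ge m\log m$ or $\tau>T-m$. Both terms in the expectation are nonnegative, so
$$
4\,\mathbb E[\mathfrak R_T]\ge\min\left\{m\log m,\frac{T-m}{3m}\right\}-em-8\sqrt T=\left(\tfrac13-o(1)\right)\sqrt{T\log T}.
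$$

For general $d$, take the sum of $d$ copies. Run the adversary on each copy in turn for $\lfloor T/d\rfloor$ rounds, and fill the remaining rounds with negative agents at $g_1$. The comparator is chosen separately on each copy, so the regrets add. This proves the theorem when $T/d$ exceeds an absolute constant. For smaller $T/d$, it follows from (F3) with $L=d$. ∎

### B.3 Proof of Theorem 4

Since $T\Delta/d\ge2$, inequality (2) gives $1+\log C(2T)=O(d\log(T\Delta/d))$. The upper bound follows from Theorem 5 and the trivial bound $T$.

For the lower bound, (F3) applied to the star instance gives $\Omega(\min\{T,\sqrt{Td\log\Delta}\})$, and Theorem 7 gives $\Omega(\sqrt{Td\log(2T/d)})$. Because $\log(T\Delta/d)\le2\max\{\log\Delta,\log(2T/d)\}$, the larger of these two bounds has the claimed order. ∎
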